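# The best decay rate of scalar delay-differential equations with equally spaced delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fueyo, Mazanti, Boussaada, Chitour, and Niculescu proved that, for a scalar first-order retarded equation with delays $\tau$ and $2\tau$, a real characteristic root of maximal multiplicity is the rightmost root, a property known as multiplicity-induced-dominancy (MID). Assigning such a root through the delayed gains lowers the spectral abscissa by $3/(2\tau)$. We determine how far this can be improved with the delays $\tau,2\tau,\dots,N\tau$ and arbitrary real gains. The MID property holds if and only if $N\le4$, and a rightmost root has multiplicity at most $(\pi+o(1))\sqrt N$. Our main result is that the supremum of the achievable decrease of the spectral abscissa is $\gamma_N/\tau$, where $\gamma_N<\log16$ and
$$\gamma_N=\log 16-\Big(\frac13+o(1)\Big)\frac{\log N}{N}\qquad(N\to\infty).$$
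Both the bound and the matching construction rely on the elliptic modular function.

## 1. Introduction

A controller that uses past measurements often has them at equally spaced instants, and it is natural to ask how much is gained by storing more of them. The simplest model is
$$y'(t)+a_0y(t)+\sum_{j=1}^Na_jy(t-j\tau)=0,\tag{1}$$
where $a_0\in\mathbb R$ and $\tau>0$ are given and the real gains $a_1,\dots,a_N$ are free. Its characteristic function is the quasipolynomial
$$\Delta(s)=s+a_0+\sum_{j=1}^Na_je^{-sj\tau}.$$
The *spectral abscissa* $\alpha$ is the largest real part of a root of $\Delta$, and (1) is exponentially stable exactly when $\alpha<0$ (Hale and Verduyn Lunel, 1993).

A root of $\Delta$ has multiplicity at most $N+1$. One speaks of *multiplicity-induced-dominancy* (MID) when a real root of maximal multiplicity is necessarily the rightmost one. For retarded equations of any order with one delay, this was established in Mazanti et al. (2021). Fueyo et al. (2021) proved it for (1) with $N=2$, and more generally for two delays whose ratio is at most $2/3$. The complete proof for all ratios is in Fueyo et al. (2023). That paper also formulates the problem of minimizing $\alpha$ over the gains, and reports a numerical failure of MID for three nearly equal delays.

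A real root of multiplicity $N+1$ must be located at $-a_0-H_N/\tau$, where $H_N=1+\frac12+\dots+\frac1N$. If MID held for all $N$, adding delays would therefore give arbitrarily fast decay. Repeated differentiation, in the spirit of Kharitonov et al. (2005), gives the lower bound $\alpha\ge-a_0-H_N/\tau$, which does not exclude this.

This paper shows that the decay rate saturates, and finds how fast it does so:
$$\inf_{a_1,\dots,a_N}\alpha=-a_0-\frac1\tau\Big[\log16-\Big(\frac13+o(1)\Big)\frac{\log N}N\Big].\tag{2}$$
We also show that the MID property extends from $N=2$ to $N=4$ and no further, and that the multiplicity of a rightmost root is at most $(\pi+o(1))\sqrt N$.

The constant 16 has a classical origin. A holomorphic function $g$ on the unit disc that vanishes exactly at $0$ and omits $1$ satisfies $|g'(0)|\le16$. This class was introduced by Hurwitz (see Nehari, 1947), and Proposition 4 below is the classical subordination argument in our variables. Related extremal problems arise in simultaneous stabilization (Bergweiler and Eremenko, 2013), and the same constant limits discrete-time delayed feedback (Dmitrishin et al., 2018). To our knowledge, neither term in the brackets of (2) was known for (1). Most of the work concerns the second one.

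## 2. Definitions and preliminary results

We write $\mathbb C_+=\{\operatorname{Re}z>0\}$. Measures are nonnegative, $\|\mu\|$ is the total mass, and, for a finite measure on $\mathbb R$,
$$\mathcal K\mu(\zeta)=\int\frac{d\mu(t)}{\zeta-it}.$$

**Definition 1.** A root $s_0\in\mathbb C$ of $\Delta$ is *dominant* if $\operatorname{Re}s_0=\alpha$. It is *strictly dominant* if it is the only dominant root.

Let $\mathcal S_N$ be the set of functions $D(z)=z+\sum_{j=0}^Nb_je^{-jz}$, with real $b_j$, that have no root in $\mathbb C_+$. Set $\gamma_N=\sup\{-b_0:D\in\mathcal S_N\}$. This is nondecreasing in $N$.

**Proposition 2.** *The infimum of $\alpha$ over $a_1,\dots,a_N\in\mathbb R$ equals $-a_0-\gamma_N/\tau$.*

*Proof.* For $s_0\in\mathbb R$, normalize as in Fueyo et al. (2021) by setting $D(z)=\tau\Delta(s_0+z/\tau)$. Then $b_0=\tau(s_0+a_0)$, the coefficients $b_j=\tau a_je^{-s_0j\tau}$, $j\ge1$, are free, and $\alpha\le s_0$ if and only if $D\in\mathcal S_N$. ∎

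The number of delays enters our bounds through an inequality of Hermite–Biehler type.

**Proposition 3.** *If $D\in\mathcal S_N$ vanishes to order at least $k\ge0$ at $iy\in i\mathbb R$, then*
$$\operatorname{Re}\frac{D'(z)}{D(z)}\ge-\frac N2+\operatorname{Re}\frac k{z-iy},\qquad z\in\mathbb C_+.\tag{3}$$

*Proof.* Fix $x>0$. The entire function $f(z)=D(z+x)/(z+x-iy)^k$ has no zero in $\overline{\mathbb C_+}$. The function $\Theta(z)=e^{-Nz}\overline{f(-\bar z)}/f(z)$ is holomorphic and bounded there, and has modulus one on $i\mathbb R$. By the Phragmén–Lindelöf principle, $|\Theta|\le1$. Differentiating $\log|\Theta|$ in the inward direction gives $-N-2\operatorname{Re}(f'/f)\le0$ on $i\mathbb R$. This is (3) on the line $\operatorname{Re}z=x$. ∎

The equal spacing of the delays enters through the identity
$$D(z+2\pi i)=D(z)+2\pi i.\tag{4}$$
It implies that every $D\in\mathcal S_N$ maps $\mathbb C_+$ into $\Omega=\mathbb C\setminus2\pi i\mathbb Z$. Define the modular function and its logarithm by
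$$\lambda(w)=16w\prod_{n\ge1}\Big(\frac{1+w^{2n}}{1+w^{2n-1}}\Big)^8,\qquad \Lambda(z)=-\log\lambda(e^{-z}),$$
with the branch for which $\Lambda(z)=z-\log16+O(e^{-z})$ as $\operatorname{Re}z\to+\infty$. The properties of $\Lambda$ that we need are in Appendix A. In particular, $\Lambda:\mathbb C_+\to\Omega$ is a covering map.

**Proposition 4.** *Let $D\in\mathcal S_N$ and $\delta=b_0+\log16$. Then $\delta>0$ and $D=\Lambda\circ\phi$ in $\mathbb C_+$, where*
$$\phi(z)=z+\frac12\int_{\mathbb T}\coth\frac{z-it}2\,d\mu(t)\tag{5}$$
*for a measure $\mu$ of mass $2\delta$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$. In particular, $\operatorname{Re}\phi(z)\ge\operatorname{Re}z$.*

*Proof.* Since $\lambda$ is invertible near $0$, the equation $D=\Lambda\circ\phi$ has, for large $\operatorname{Re}z$, a solution $\phi(z)=z+f(e^{-z})$ with $f$ holomorphic near $0$ and $f(0)=\delta$. By the lifting property, $\phi$ extends to a holomorphic self-map of $\mathbb C_+$. The function $\phi(z)-z$ remains $2\pi i$-periodic, so $f$ extends to the unit disc.

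The Schwarz lemma for $we^{-f(w)}$ gives $\operatorname{Re}f\ge0$, and (5) is the Herglotz representation of $f$. If $\delta=0$, then $D=\Lambda$. This is impossible, since $\Lambda$ is singular at $0$ by Lemma A.1(i). ∎

The relevant cusps of $\Lambda$ are the points $ic$, where $c$ belongs to
$$\mathcal C=\{2\pi p/q:\ q\ge1\text{ odd},\ \gcd(p,q)=1\}.$$
For $c\in\mathcal C$ with denominator $q$, set
$$r_c=\frac{2\pi}{q\sqrt N},\qquad u_c(z)=\frac{\pi^2}{q^2(z-ic)}=\frac{Nr_c^2}{4(z-ic)}.\tag{6}$$
Note that $|u_c'(z)|=\operatorname{Re}u_c(z)/\operatorname{Re}z$. By Lemma A.1, on the disc $B_c=\{\operatorname{Re}u_c>T\}$, where $T$ is an absolute constant, $\Lambda$ is close to a point $\omega_c\in2\pi i\mathbb Z$.

Given $L\ge1$, we put $Q=\sqrt N/L$, denote by $\mathcal C_Q$ the set of $c\in\mathcal C$ with $q\le Q$, and define
$$\Sigma=\sum_{c\in\mathcal C_Q\cap[0,2\pi)}r_c^2.$$
We will take $L$ to be a power of $\log N$. Lemma A.2(iii) then gives
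$$\Sigma\sim\frac{8\log N}N.\tag{7}$$

## 3. Dominant multiple roots

We first find the exact range of the MID property for (1).

**Theorem 5.** *Let $s_0$ be a real root of $\Delta$ of multiplicity $N+1$. If $N\le4$, then $s_0$ is strictly dominant and $\gamma_N=H_N$. If $N\ge5$, then $s_0$ is not dominant.*

*Proof.* Normalize at $s_0$. Since $D'$ is a polynomial in $e^{-z}$ of degree at most $N$ with constant term $1$, we have $D'=(1-e^{-z})^N$. Thus $D$ equals
$$D_N(z)=z-\sum_{j=1}^N\frac{(1-e^{-z})^j}j,$$
for which $b_0=-H_N$.

For any $D\in\mathcal S_N$, (3) gives $\operatorname{Re}(1+D'/(ND))\ge\frac12$ at all points of $\overline{\mathbb C_+}$ where $D\ne0$. Hence $D+D'/N$ belongs to $\mathcal S_{N-1}$ and has no new root on $i\mathbb R$. Its constant coefficient is $b_0+1/N$, and $\gamma_0=0$, so $\gamma_N\le H_N$. Moreover, $D_N+D_N'/N=D_{N-1}$. It therefore suffices to treat $N=4$ and $N=5$.

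For $N=4$, set $t_0=\arccos(-\frac13)$. Direct expansion gives
$$\operatorname{Re}D_4(it)=\tfrac23(1-\cos t)^3(1+3\cos t),\qquad D_4(it_0)=-i\beta,$$
where $\beta=\frac{10\sqrt2}3-t_0\approx2.80$. The real part vanishes only at $t=2\pi j$ and $t=2\pi j\pm t_0$. By (4) and conjugation, the values of $D_4(it)$ there are $2\pi ij$ and $i(2\pi j\mp\beta)$.

Since $0<\beta<2\pi$, the curve $D_4(it)$, $t>0$, meets the closed negative imaginary half-axis only at $t_0$, where it crosses from right to left. Also $D_4(it)\sim it^5/5$ at $0$ and $D_4(it)\sim it$ at infinity. Its argument thus changes by $-2\pi$. The argument of $D_4(z)/z^5$ then changes by $4\pi$ down the imaginary axis and by $-4\pi+o(1)$ along a large right semicircle. By the argument principle, $0$ is the only root of $D_4$ in $\overline{\mathbb C_+}$.

For $N=5$ and $z=8\pi i/3$, we have
$$D_5(z)=\frac{63}{40}+i\Big(\frac{8\pi}3-\frac{171\sqrt3}{40}\Big),\qquad D_5'(z)=-\frac{27}2+\frac{9\sqrt3}2i.$$
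As $0<\operatorname{Im}D_5(z)<1$, it follows that $\operatorname{Re}(D_5'/D_5)(z)<-3$. This violates (3) near $z$, so $D_5\notin\mathcal S_5$. ∎

For large $N$, a dominant root cannot come close to maximal multiplicity.

**Theorem 6.** *Let $k_N$ be the largest multiplicity of a dominant root of $\Delta$, over all real gains. Then $\limsup_{N\to\infty}k_N/\sqrt N\le\pi$.*

*Proof.* Let $\kappa>0$. Suppose that, along a sequence $N\to\infty$, some $D\in\mathcal S_N$ has a root $iy$ of multiplicity $k\ge\kappa\sqrt N$. Write $D=\Lambda\circ\phi$ and $z=iy+2k\zeta/N$. Then (3) reads
$$\frac2N\operatorname{Re}\frac{D'(z)}{D(z)}\ge\operatorname{Re}\frac1\zeta-1.\tag{8}$$
Let $Z$ be the value of $\phi(z)$ at $\zeta=\frac12$. By (8) and the Schwarz–Pick inequality $|\phi'(z)|\le\operatorname{Re}\phi(z)/\operatorname{Re}z$,
$$\operatorname{Re}Z\,|\Lambda'(Z)/\Lambda(Z)|\ge k/2.$$
For large $N$, Lemma A.1 therefore forces $Z\in B_c$ for some $c$ with $\omega_c=0$, and $\operatorname{Re}u_c(Z)\ge k/2-O(1)$.

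The functions $V_N(\zeta)=u_c(\phi(z))/k$ have positive real part, and
$$|V_N(\zeta)|\le\frac{\pi^2}{k\operatorname{Re}z}\le\frac{\pi^2}{2\kappa^2\operatorname{Re}\zeta}.$$
A subsequence converges locally uniformly to a function $V$. By Nevanlinna's theorem, recalled in Appendix B, $V=\mathcal K\nu$ with $\|\nu\|\le\pi^2/(2\kappa^2)$.

Since $\operatorname{Re}V(\frac12)\ge\frac12$, we have $\operatorname{Re}V>0$ in $\mathbb C_+$. Thus, for each fixed $\zeta$, eventually $\phi(z)\in B_c$. Lemma A.1(ii) and Schwarz–Pick then give $\frac2ND'/D=-V_N'+O(1/(k\operatorname{Re}\zeta))$. So (8) implies $\operatorname{Re}V'\le1-\operatorname{Re}(1/\zeta)$. By Lemma B.1(iii), $\|\nu\|\ge\frac12$, and hence $\kappa\le\pi$. ∎

## 4. Lower bound on the spectral abscissa

The function $\Lambda$ violates (3) at distances of order $r_c$ from the cusp $ic$, up to a translation by $2\pi i\mathbb Z$. The measure $\mu$ in (5) must correct this at each cusp, and we show that the costs add up.

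**Theorem 7.** *We have $\displaystyle\liminf_{N\to\infty}\frac N{\log N}(\log16-\gamma_N)\ge\frac13$.*

*Proof.* Take $L=(\log N)^2$, let $D\in\mathcal S_N$, and let $\phi,\mu,\delta$ be as in Proposition 4. In this proof, $c$ runs over $\mathcal C_Q$ modulo $2\pi$, and $|t-c|$ is the distance in $\mathbb T$. The arcs $I_c=\{|t-c|\le Lr_c/3\}$ are disjoint by Lemma A.2(i). Define
$$m_c=\frac{\mu(I_c)}{r_c^2},\qquad e_c=\frac1{r_c}\int_{\mathbb T\setminus I_c}\frac{d\mu(t)}{|t-c|}.$$

**Claim 8.** *Uniformly in $D$, we have $\sum_cr_c^2e_c=o(\|\mu\|)$ as $N\to\infty$.*

*Proof of Claim 8.* Fix $t\in\mathbb T$ and let $c_0$ be a point of $\mathcal C_Q$ nearest to $t$. Every other $c$ satisfies $|t-c|\ge|c-c_0|/2$. By Lemma A.2(ii),
$$\sum_{c:\,t\notin I_c}\frac{r_c}{|t-c|}\le\frac3L+\frac{8(1+\log N)}L=o(1).$$
Integrating with respect to $\mu$ proves the claim. ∎

**Claim 9.** *For every $\varepsilon>0$, there are $\eta>0$ and $N_0$ such that, for all $N\ge N_0$, $D\in\mathcal S_N$, and $c\in\mathcal C_Q$, the inequality $e_c\le\eta$ implies $m_c\ge\frac1{12}-\varepsilon$.*

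*Proof of Claim 9.* Otherwise, there is a sequence of triples $(N,D,c)$ with $N\to\infty$, $e_c\to0$, and $m_c<\frac1{12}-\varepsilon$. Put
$$\Phi_N(\zeta)=\frac{\phi(ic+r_c\zeta)-ic}{r_c},$$
and let $\zeta$ range over a compact subset of $\mathbb C_+$. In (5), the set $\mathbb T\setminus I_c$ contributes $O(e_c)$ to $\Phi_N$, because $|r_c\zeta|\le|t-c|/2$ there for large $N$. On $I_c$, we use $\frac12\coth\frac v2=\frac1v+O(1)$. This gives
$$\Phi_N(\zeta)=\zeta+\mathcal K\mu_N(\zeta)+O(r_c)+O(e_c),$$
where $\mu_N$ is a rescaled copy of $\mu|_{I_c}$ of mass $m_c$. Along a subsequence, $\mu_N$ converges vaguely to a measure $\mu_*$ with $\|\mu_*\|\le\frac1{12}-\varepsilon$. Then $\Phi_N\to\Phi=\zeta+\mathcal K\mu_*$ locally uniformly.

Fix $\zeta\in\mathbb C_+$ and let $z=ic+r_c\zeta$. By (6), $u_c(\phi(z))=Nr_c/(4\Phi_N(\zeta))$. Since $Nr_c\ge2\pi L\to\infty$ and $\operatorname{Re}\Phi(\zeta)>0$, eventually $\phi(z)\in B_c$. By (4) and Lemma A.1(ii),
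$$\frac{D'(z-\omega_c)}{D(z-\omega_c)}=\frac{D'(z)}{D(z)-\omega_c}=\frac N4\Big(\frac{\Phi'(\zeta)}{\Phi(\zeta)^2}+o(1)\Big).$$
Now (3) gives $\operatorname{Re}(\Phi'/\Phi^2)\ge-2$ in $\mathbb C_+$. By Lemma B.1(i), $\|\mu_*\|\ge\frac1{12}$, a contradiction. ∎

By Claim 9, for large $N$ we have $m_c+e_c/\eta\ge\frac1{12}-\varepsilon$ for every $c$. Multiply by $r_c^2$ and sum. The disjointness of the arcs and Claim 8 yield
$$2\delta\,(1+o(1))\ge\Big(\frac1{12}-\varepsilon\Big)\Sigma$$
uniformly in $D$. The result follows from (7) on letting $\varepsilon\to0$. ∎

## 5. Nearly optimal gains

We now reverse the argument. We build a map $\phi$ that pays almost the minimal cost at every point of $\mathcal C_Q$, and then approximate $\Lambda\circ\phi$ by a quasipolynomial.

**Theorem 10.** *We have $\displaystyle\limsup_{N\to\infty}\frac N{\log N}(\log16-\gamma_N)\le\frac13$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Let $\mu_0$ and $\Phi=\zeta+\mathcal K\mu_0$ be given by Lemma B.1(ii), and put $m=\|\mu_0\|$. Constants below may depend on $\varepsilon$, and $N$ is large. Take
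$$L=(\log N)^{1/4},\qquad\sigma=L^2/N.$$

Let $X$ be the set of real families $(t_c)_{c\in\mathcal C_Q}$ such that
$$t_{-c}=-t_c,\qquad t_{c+2\pi}=t_c+2\pi,\qquad|t_c-t_{c'}-(c-c')|\le\tfrac12|c-c'|.$$
It is a nonempty compact convex set of finite dimension. For a family in $X$, define
$$\phi(z)=z+\sum_{c\in\mathcal C_Q}r_c^2\int\frac{d\mu_0(x)}{z-it_c-ir_cx},\tag{9}$$
where the sum is the limit of the sums over $|c|\le R$. By the partial fraction expansion of $\coth$, $\phi$ has the form (5) with an even measure of mass $m\Sigma$. This measure has a smooth density, so $\phi$ is smooth on $\overline{\mathbb C_+}$.

Each term of (9) displaces the others. We choose the centers $t_c$ to compensate for this.

**Claim 11.** *There is a family in $X$ such that, uniformly for $c\in\mathcal C_Q$ and $\zeta\in\overline{\mathbb C_+}$ with $|\zeta|\le\sqrt L$,*
$$\phi(it_c+r_c\zeta)=ic+r_c\big(\Phi(\zeta)+O(1/L)\big),\qquad\phi'(it_c+r_c\zeta)=\Phi'(\zeta)+O(1/L).$$

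*Proof of Claim 11.* Let $F_c$ be the sum in (9) without its term of index $c$, so that
$$\phi(it_c+r_c\zeta)=it_c+r_c\Phi(\zeta)+F_c(it_c+r_c\zeta).$$
For $|z-it_c|\le\sqrt L\,r_c$, $c'\ne c$, and $|x|\le2$, Lemma A.2(i) gives
$$|z-it_{c'}-ir_{c'}x|\ge|c-c'|/4.$$
By Lemma A.2(ii), $F_c'(z)=O(L^{-2})$ for such $z$. It remains to arrange that $it_c+F_c(it_c)=ic$ for all $c$.

The numbers $F_c(it_c)$ are purely imaginary. They are odd and $2\pi$-periodic in $c$, and depend continuously on the family. Subtracting term by term, we obtain
$$|F_c(it_c)-F_{c'}(it_{c'})|\le C\frac{r_c^2+r_{c'}^2}{|c-c'|}+C\sum_{c''\ne c,c'}\frac{r_{c''}^2\,|c-c'|}{|c-c''|\,|c'-c''|}.$$
By the Cauchy–Schwarz inequality and Lemma A.2, the right-hand side is $O(L^{-2})|c-c'|$. Hence the map $(t_c)\mapsto(c-\operatorname{Im}F_c(it_c))$ sends $X$ continuously into itself. Brouwer's theorem provides a fixed point, which is the required family. ∎

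We fix this family from now on.

**Claim 12.** *Throughout $\overline{\mathbb C_+}$ and for all $c\in\mathcal C_Q$,*
$$|\phi'|\le C,\qquad\frac{r_c}{|\phi-ic|}\le C,\qquad\operatorname{Re}\frac{r_c^2\,\phi'}{(\phi-ic)^2}\ge-2-\frac CL.$$

*Proof of Claim 12.* We first consider $z=it$. The intervals $W_c=\{|t-t_c|\le\sqrt L\,r_c\}$ are disjoint and ordered as the points $c$. On $W_c$, the three inequalities with index $c$ follow from Claim 11 and Lemma B.1(ii).

On a gap between two consecutive intervals, $\phi(it)$ is purely imaginary, and
$$\phi'(it)=1+\sum_cr_c^2\int\frac{d\mu_0(x)}{(t-t_c-r_cx)^2}$$
is positive and convex in $t$. So $\operatorname{Im}\phi(it)$ increases on the gap, and $\phi'$ is bounded by its values at the endpoints. This proves the first inequality on $i\mathbb R$.

Now fix $c$. On $W_{c'}$, with $c'\ne c$, we have $|\phi(it)-ic'|\le2\sqrt L\,r_{c'}\le|c-c'|/2$. There, $\operatorname{Im}\phi(it)-c$ has the sign of $c'-c$ and modulus at least $Lr_c/2$. At the right and left endpoints of $W_c$, it equals $\pm(1+o(1))\sqrt L\,r_c$, respectively. Monotonicity on the gaps then gives
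$$|\phi(it)-ic|\ge\tfrac12\sqrt L\,r_c\qquad(t\notin W_c).$$
This proves the other two inequalities on $i\mathbb R$.

Finally, $\phi'$ and $\phi(z)-z$ are bounded on $\overline{\mathbb C_+}$, and $\operatorname{Re}\phi>0$ in $\mathbb C_+$. Thus $1/(\phi-ic)$ is holomorphic and bounded as well. The maximum principle extends the three inequalities to the half-plane. ∎

Set
$$E(z)=\Lambda(\phi(z+\sigma)),\qquad h(z)=\Lambda'(\phi(z+\sigma)).$$
Neither function vanishes in $\operatorname{Re}z>-\sigma$. We assert that, on $\overline{\mathbb C_+}$,
$$|E'|\le C|h|,\qquad|h|\le CN|E|,\qquad\operatorname{Re}\frac{h'}h\ge-(1+o(1))\frac N2.\tag{10}$$
The first bound follows from $|\phi'|\le C$. For the other two, let $Z=\phi(z+\sigma)$ and note that $1/\operatorname{Re}Z\le1/\sigma=o(N)$. If $Z$ lies in no disc $B_c$, they follow from Lemma A.1(iii). If $Z\in B_c$, then $|\Lambda(Z)|\ge|\Lambda(Z)-\omega_c|$, and Lemma A.1(ii) gives
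$$\Big|\frac hE\Big|\le|u_c'(Z)|+o(N),\qquad\frac{h'}h=-u_c'(Z)\,\phi'(z+\sigma)+o(N).$$
When $q>Q$, we have $|u_c'(Z)|\le\pi^2/(Q\sigma)^2=\pi^2N/L^2=o(N)$. When $q\le Q$, we have $-u_c'(Z)=Nr_c^2/(4(Z-ic)^2)$, and Claim 12 applies. This proves (10).

Apply Lemma B.2 with $M=\lfloor\varepsilon N\rfloor$ and $n=N+2M$. We obtain $D(z)=z+\sum_{j=0}^{N+3M}b_je^{-jz}$, with real coefficients, such that
$$|D(z)-E(z)|\le C(\log N)\,e^{-M\operatorname{Re}z}\,|E(z)|\qquad(\operatorname{Re}z\ge4\pi/M).$$
Since $M\sigma\sim\varepsilon\sqrt{\log N}$, we have $|D-E|<|E|$ for $\operatorname{Re}z\ge\sigma$. Therefore $D(\cdot+\sigma)\in\mathcal S_{N+3M}$.

Letting $z\to+\infty$ shows that the constant coefficient of $D(\cdot+\sigma)$ is $-\log16+\frac12m\Sigma+2\sigma$. By (7),
$$\log16-\gamma_{N+3M}\le(4m+o(1))\frac{\log N}N.$$
As $\gamma_N$ is nondecreasing, the upper limit in the statement is at most $4(\frac1{12}+\varepsilon^2)(1+3\varepsilon)$. Letting $\varepsilon\to0$ concludes the proof. ∎

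## 6. General statement

We can now state the main result in terms of the original equation.

**Theorem 13.** *Let $a_0\in\mathbb R$ and $\tau>0$. The infimum of the spectral abscissa of (1) over $a_1,\dots,a_N\in\mathbb R$ is $-a_0-\gamma_N/\tau$, where $\gamma_N<\log16$ for every $N$ and*
$$\gamma_N=\log16-\Big(\frac13+o(1)\Big)\frac{\log N}N\qquad(N\to\infty).$$
*In particular, (1) can be made exponentially stable, for some $N$ and some real gains, if and only if $\eta=\log16+a_0\tau$ is positive. The least such $N$ is asymptotic to $\frac1{3\eta}\log\frac1\eta$ as $\eta\to0^+$.*

*Proof.* The formulas follow from Proposition 2 and Theorems 7 and 10. They give $\gamma_N<\log16$ for large $N$, and hence for all $N$ by monotonicity. Stabilization with a given $N$ is possible exactly when $\log16-\gamma_N<\eta$, which yields the last two assertions. ∎

Thus the value $\gamma_2=\frac32$, attained by the design of Fueyo et al. (2021), can be raised to $\frac{25}{12}$ by roots of maximal multiplicity. No choice of gains reaches $\log16\approx2.773$. We have not determined $\gamma_N$ exactly for any $N\ge5$, and we do not prove that the bound of Theorem 6 is sharp.

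## Appendix A. Properties of $\Lambda$ and its cusps

We use the following classical facts (Chandrasekharan, 1985, Chapter VII). The function $\lambda^*(v)=\lambda(e^{i\pi v})$ is a covering map from the upper half-plane onto $\mathbb C\setminus\{0,1\}$. Its fibers are the orbits of $\Gamma(2)$, the group of matrices in $SL_2(\mathbb Z)$ congruent to the identity modulo 2. It satisfies $\lambda^*(-1/v)=1-\lambda^*(v)$ and $\lambda^*(v/(v+1))=1/\lambda^*(v)$.

**Lemma A.1.** *There are absolute constants $T,C$ and points $\omega_c\in2\pi i\mathbb Z$, $c\in\mathcal C$, such that the following hold with $B_c=\{\operatorname{Re}u_c>T\}$.*

*(i) The map $\Lambda:\mathbb C_+\to\Omega$ is a covering, and it has no holomorphic extension to a neighborhood of $0$.*

*(ii) On $B_c$, we have $|\Lambda-\omega_c|\le1$ and*
$$|\Lambda'|+\Big|\frac{\Lambda'}{\Lambda-\omega_c}+u_c'\Big|+\Big|\frac{\Lambda''}{\Lambda'}+u_c'\Big|\le\frac C{\operatorname{Re}z}.$$

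*(iii) On $\mathbb C_+\setminus\bigcup_cB_c$, we have $|\Lambda'/\Lambda|+|\Lambda''/\Lambda'|\le C/\operatorname{Re}z$.*

*Proof.* Put $v=iz/\pi$. Both $e^{-\Lambda(z)}=\lambda^*(v)$ on $\mathbb C_+$ and $Z\mapsto e^{-Z}$ on $\Omega$ are coverings of $\mathbb C\setminus\{0,1\}$. Hence $\Lambda$ is a covering.

The matrices $g\in SL_2(\mathbb Z)$ congruent to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ modulo 2 form a coset of $\Gamma(2)$, and they satisfy $\lambda^*(gv)=1-\lambda^*(v)$. Their bottom rows are exactly the pairs $\pm(q,2p)$ with $c=2\pi p/q\in\mathcal C$. For such a matrix, $i\pi\,gv=i\theta-u_c(z)$ with a real constant $\theta$. Consequently, for some $\omega_c\in2\pi i\mathbb Z$,
$$\Lambda(z)=\omega_c+F(e^{i\theta-u_c(z)}),\qquad F(x)=-\log(1-\lambda(x))=16x+O(x^2).$$
For $c=0$, this shows that $\Lambda-\omega_0$ vanishes to infinite order as $z\to0^+$, which completes (i).

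For $T$ large, the same formula gives $\Lambda-\omega_c=O(e^{-u_c})$ and $\Lambda'=O(u_c'e^{-u_c})$ on $B_c$, together with
$$\frac{\Lambda'}{\Lambda-\omega_c}=-u_c'\big(1+O(e^{-u_c})\big),\qquad\frac{\Lambda''}{\Lambda'}=-u_c'\big(1+O(e^{-u_c})\big)-\frac2{z-ic}.$$
Since $|u_c'|=\operatorname{Re}u_c/\operatorname{Re}z$, we have $|u_c'e^{-u_c}|\le1/\operatorname{Re}z$, and (ii) follows.

For (iii), consider
$$J_1=\frac{\operatorname{Re}z\,|\Lambda'|}{\operatorname{dist}(\Lambda,2\pi i\mathbb Z)},\qquad J_2=\Big|1+\operatorname{Re}z\,\frac{\Lambda''}{\Lambda'}\Big|.$$
The function $J_2$ is the hyperbolic norm of the gradient of $\log(\operatorname{Re}z\,|\Lambda'|)$. So both are invariant under every automorphism of $\mathbb C_+$ that changes $\Lambda$ into $\pm\Lambda$ modulo $2\pi i\mathbb Z$. They are therefore continuous functions of $\lambda^*\in\mathbb C\setminus\{0,1\}$, invariant under $\lambda^*\mapsto1/\lambda^*$.

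Both tend to $1$ as $\operatorname{Re}z\to+\infty$, hence as $\lambda^*\to0$ or $\infty$. They are thus bounded when $\lambda^*$ stays away from $1$. Finally, $\bigcup_cB_c=\bigcup_g\{\pi\operatorname{Im}gv>T\}$ is invariant under $\Gamma(2)$, so it is the full preimage of a punctured neighborhood of $1$. This proves (iii). ∎

**Lemma A.2.** *Let $1\le L\le\sqrt N$, $Q=\sqrt N/L$, and $c\in\mathcal C_Q$. With $c'$ ranging over $\mathcal C_Q\setminus\{c\}$, we have:*

*(i) $\max(r_c,r_{c'})\le|c-c'|/L$;*

*(ii) $\displaystyle\sum_{c'}\frac{r_{c'}^2}{|c-c'|^2}\le\frac7{L^2}$ and $\displaystyle\sum_{|c'-c|\le\pi}\frac{r_{c'}}{|c-c'|}\le\frac{4(1+\log N)}L$;*

*(iii) $\Sigma=(16\log Q+O(1))/N$.*

*Proof.* Write $c=2\pi p/q$, $c'=2\pi p'/q'$, and $k=p'q-pq'\ne0$. Then
$$\frac{r_{c'}}{|c-c'|}=\frac q{|k|\sqrt N}.$$
By symmetry, this gives (i). The integer $k$ determines $q'$ modulo $q$, and $k,q'$ determine $p'$. So each $k$ occurs at most $2Q/q$ times. Moreover, $|k|\le N$ when $|c-c'|\le\pi$. Summing over $k$ gives (ii).

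For (iii), let $\varphi$ be Euler's function. Möbius inversion gives
$$\sum_{q\le Q,\ q\text{ odd}}\frac{\varphi(q)}{q^2}=\sum_{d\le Q,\ d\text{ odd}}\frac{\operatorname{M\ddot ob}(d)}{d^2}\Big(\frac12\log\frac Qd+O(1)\Big)=\frac4{\pi^2}\log Q+O(1).$$
It remains to multiply by $4\pi^2/N$. ∎

## Appendix B. Cauchy transforms and approximation

We use Nevanlinna's theorem (Akhiezer, 1965, Chapter 3) in the following form. If $V$ is holomorphic in $\mathbb C_+$, $\operatorname{Re}V\ge0$, and $xV(x)$ is bounded as $x\to+\infty$, then $V=\mathcal K\nu$ for a measure of mass $\lim_{x\to+\infty} xV(x)$.

**Lemma B.1.** *Let $\mu$ and $\nu$ denote finite measures on $\mathbb R$.*

*(i) If $\Phi=\zeta+\mathcal K\mu$ satisfies $\operatorname{Re}(\Phi'/\Phi^2)\ge-2$ in $\mathbb C_+$, then $\|\mu\|\ge\frac1{12}$.*

*(ii) For every $\varepsilon\in(0,1)$, there is a measure $\mu_0$ of mass at most $\frac1{12}+\varepsilon^2$, with a smooth even density supported in $[-2,2]$, for which $\Phi=\zeta+\mathcal K\mu_0$ has the following properties on $\overline{\mathbb C_+}$: the functions $\Phi'$ and $1/\Phi$ are bounded, and $\operatorname{Re}(\Phi'/\Phi^2)\ge-2$.*

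*(iii) If $V=\mathcal K\nu$ satisfies $\operatorname{Re}V'\le1-\operatorname{Re}(1/\zeta)$ in $\mathbb C_+$, then $\|\nu\|\ge\frac12$.*

*Proof.* Put $S=\zeta\sqrt{1+\zeta^{-2}}$, with the principal square root. Then $S/\zeta$ and $\zeta/S$ have positive real part in $\mathbb C_+$.

Let $\Psi$ be holomorphic in $\mathbb C_+$, continuous on its closure, and vanishing at infinity, with $\psi(t)=\operatorname{Re}\Psi(it)$ compactly supported. For $V=\mathcal K\nu$ and $x>0$, the symmetry of the Poisson kernel and differentiation in $x$ give
$$\int\operatorname{Re}\Psi'(x+it)\,d\nu(t)=\frac1\pi\int\psi(t)\operatorname{Re}V'(x+it)\,dt.\tag{11}$$

(i) By Nevanlinna's theorem, $V=1/\Phi$ equals $\mathcal K\nu$ for a probability measure $\nu$. The hypothesis reads $\operatorname{Re}V'\le2$. Also,
$$\int t^2\,d\nu=\lim_{x\to+\infty}x^2\big(1-x\operatorname{Re}V(x)\big)=\|\mu\|.$$
Take $\Psi=\frac13(\zeta^3+\frac\zeta2-\zeta^2S)$. Then $\psi(t)=\frac13t^2\sqrt{(1-t^2)_+}$ has integral $\pi/24$, so the right-hand side of (11) is at most $\frac1{12}$. On the other hand,
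$$\Psi'=G+\frac\zeta{3S},\qquad G=\frac16+\zeta^2-\zeta S.$$
The function $G$ is bounded and continuous on $\overline{\mathbb C_+}$, and $\operatorname{Re}G(it)\ge\frac16-t^2$. Discarding the positive term $\operatorname{Re}(\zeta/3S)$ and letting $x\to0$ gives $\frac16-\|\mu\|\le\frac1{12}$.

(ii) The function $V_*=2\operatorname{arsinh}(1/\zeta)+2\zeta-2S$ is odd and holomorphic off $[-i,i]$. It satisfies
$$V_*'=2-\frac{2S}\zeta,\qquad V_*=\frac1\zeta-\frac1{12\zeta^3}+O(\zeta^{-5})\quad(\zeta\to\infty).$$
By Cauchy's formula, $V_*=\mathcal K\nu_*$, where $\nu_*$ has the density
$$\frac2\pi\Big(\operatorname{artanh}\sqrt{1-t^2}-\sqrt{1-t^2}\Big)>0,\qquad0<|t|<1.$$
The expansion shows that $\nu_*$ is a probability measure of variance $\frac1{12}$.

Convolve $\nu_*$ with a smooth even probability density that is positive exactly on $(-\varepsilon,\varepsilon)$. The resulting measure $\nu$ has variance $m\le\frac1{12}+\varepsilon^2$. The function $V=\mathcal K\nu$ is smooth on $\overline{\mathbb C_+}$ and satisfies $\operatorname{Re}V'\le2$. It has no zero there, because $\operatorname{Re}V>0$ in $\mathbb C_+$ and at $it$ for $|t|<1+\varepsilon$, while $\operatorname{Im}V(it)\ne0$ for $|t|\ge1+\varepsilon$.

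Hence $\Phi=1/V$ is smooth on $\overline{\mathbb C_+}$ and equals $\zeta+m/\zeta+O(\zeta^{-3})$ at infinity. It follows that $\Phi=\zeta+\mathcal K\mu_0$ with $d\mu_0=\frac1\pi\operatorname{Re}\Phi(it)\,dt$ and $\|\mu_0\|=m$. This measure has all the stated properties.

(iii) Take $\Psi=S-\zeta$. Then $\psi(t)=\sqrt{(1-t^2)_+}$ and $\operatorname{Re}\Psi'\ge-1$. By (11),
$$-\|\nu\|\le\frac1\pi\int\psi(t)\Big(1-\frac x{x^2+t^2}\Big)dt,$$
and the right-hand side tends to $-\frac12$ as $x\to0$. ∎

Our last lemma is an approximate converse of Proposition 3. Its proof combines two known devices: the discretization of a potential at centers of mass (Totik, 1994) and pseudoanalytic extension (Dyn'kin, 1993).

**Lemma B.2.** *Let $n\ge M\ge2$ be integers. Assume that $E(z)-z$ and $h(z)$ are holomorphic functions of $w=e^{-z}$ near the closed unit disc, real for real $w$, and that $h$ has no zero there and equals $1$ at $w=0$. Assume also that*
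$$|E'|\le A|h|,\qquad\operatorname{Re}\frac{h'}h\ge-\frac{n-M}2\qquad\text{on }\overline{\mathbb C_+}.$$
*Then there is $D(z)=z+\sum_{j=0}^{n+M}b_je^{-jz}$, with real $b_j$, such that*
$$|D(z)-E(z)|\le C_0A\,\frac{\log n}n\,e^{-M\operatorname{Re}z}\,|h(z)|\qquad(\operatorname{Re}z\ge4\pi/M),$$
*where $C_0$ is an absolute constant.*

*Proof.* We first replace $h$ by a polynomial in $e^{-z}$ of comparable modulus. Put $\ell=2\pi/M$ and
$$\rho(t)=\frac1{2\pi}\Big(n+2\operatorname{Re}\frac{h'}h(\ell+it)\Big).$$
Then $\rho\ge1/\ell$ and $\int_0^{2\pi}\rho=n$. The Schwarz integral formula for $n+2h'/h$, integrated from $+\infty$, gives, for $\operatorname{Re}z>\ell$,
$$\log h(z)=\int_0^{2\pi}k_z(t)\rho(t)\,dt,\qquad k_z(t)=\log\big(1-e^{-(z-\ell-it)}\big).$$

Split $[0,2\pi]$ into $n$ intervals $I_j$ with $\int_{I_j}\rho=1$. Each has length at most $\ell$. Set
$$\theta_j=\int_{I_j}t\rho(t)\,dt,\qquad P(z)=\prod_{j=1}^n\big(1-e^{-(z-\ell-i\theta_j)}\big).$$
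In Taylor's formula for $k_z$ at $\theta_j$, the linear term integrates to zero against $\rho$ on $I_j$. Therefore, for $\operatorname{Re}z\ge2\ell$,
$$\Big|\log\frac{P(z)}{h(z)}\Big|\le\ell\int_0^{2\pi}|k_z''(t)|\,dt=\frac{\pi\ell}{\sinh(\operatorname{Re}z-\ell)}\le\pi.\tag{12}$$
For $x\ge0$, reflection in the line $\operatorname{Re}z=\ell$, then (12), and then $\operatorname{Re}(h'/h)\ge-n/2$ give
$$|P(-x+it)|=e^{n(\ell+x)}|P(2\ell+x+it)|\ge e^{-\pi}e^{nx}|h(x+it)|.\tag{13}$$

Next, extend $E$ from $\overline{\mathbb C_+}$ to a locally Lipschitz function $\tilde E$ on $\mathbb C$ by setting $\tilde E(z)=E(-\bar z)$ for $\operatorname{Re}z<0$. Then $\tilde E(z)-z$ is $2\pi i$-periodic. The derivative $\bar\partial\tilde E$ vanishes in $\mathbb C_+$ and equals $-E'(-\bar z)$ in the left half-plane.

Let $R(z)=e^{-Mz}P(z)$. By (13), $|\bar\partial\tilde E/R|\le e^\pi Ae^{-nx}$ at $\xi=-x+it$, $x>0$. Thus
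$$U(z)=\frac1{2\pi}\int_0^\infty\!\!\int_0^{2\pi}\frac{\bar\partial\tilde E(\xi)}{R(\xi)}\coth\frac{z-\xi}2\,dt\,dx$$
is bounded, continuous, and $2\pi i$-periodic, and $\bar\partial(RU)=\bar\partial\tilde E$ in the sense of distributions. For $\operatorname{Re}z\ge0$,
$$|U(z)|\le CA\int_0^\infty e^{-nx}\Big(1+\log^+\frac1x\Big)dx\le C'A\,\frac{\log n}n.\tag{14}$$

By Weyl's lemma, $D=\tilde E-RU$ is entire. The function $D(z)-z$ is $2\pi i$-periodic, bounded as $\operatorname{Re}z\to+\infty$, and $O(e^{(n+M)|\operatorname{Re}z|})$ as $\operatorname{Re}z\to-\infty$. It is therefore a polynomial in $e^{-z}$ of degree at most $n+M$. The required estimate follows from (12) and (14). Replacing $D(z)$ by $\frac12\big(D(z)+\overline{D(\bar z)}\big)$ preserves the estimate and makes the coefficients real. ∎
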